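# Joint Pseudo-likelihood, Max Consensus and the Lovász Number

Claude

*Autonomous unpublished manuscript*

## Abstract

The node-wise conditional likelihoods of a graphical model can be maximized jointly, or maximized separately and combined by letting the most accurate node decide each parameter. Liu & Ihler (2012) observed that the second method, max consensus, is sometimes the better one. We determine how much better it can be. For every connected graph we find the exact worst-case ratio of the two asymptotic mean square errors. It lies between $\bar\vartheta/4$ and $(1+\sqrt{\bar\vartheta})^2/4$, where $\bar\vartheta$ is the Lovász number of the complement graph, and it equals $1.457\ldots$ on every tree and grid, whatever the degrees. Standard models attain the leading term: on $p$ variables, joint optimization can lose a factor of about $p/4$ for a fully connected Ising model, and for a Gaussian model with a single missing edge. We also give a consensus rule that needs no cross-covariances, is never worse than max consensus, and has the best variance guarantee that local Fisher information can provide.

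## 1. Introduction

Pseudo-likelihood lets a sensor network fit a graphical model without evaluating a partition function. Each sensor regresses its own measurement on those of its neighbors, and the resulting estimates must then be reconciled. The network can do this in one step, by averaging or voting, or it can iterate until it reaches the maximizer of the joint pseudo-likelihood.

One would expect the iterations to buy accuracy. However, Liu & Ihler (2012) showed in a one-parameter example that voting can win. In their simulations on star graphs, its advantage grew with the degree of the hub. This raises a quantitative question: *how much accuracy can joint optimization destroy, and which property of the network controls the loss?* We show that the answer is a quantity from zero-error information theory, the Lovász number.

Section 2 recalls the estimators and the graph theory that we need. Section 3 introduces a consensus rule, and Section 4 contains the general results. Section 5 treats Gaussian and Ising models. Related work and conclusions follow in Sections 6 and 7, and the longer proofs are in the appendix.

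## 2. Background

### 2.1. Graphical models

Let $G=(V,E)$ be a graph on $p$ nodes, and consider an exponential family

$$p(x|\theta)=p_0(x)\exp\big(\theta^Tu(x)-\log Z(\theta)\big),\qquad \theta=\{\theta_\alpha\}_{\alpha\in\mathcal I}. \tag{1}$$

We call (1) a *model on $G$* if $\log p_0$ and every $u_\alpha$ are sums of functions of cliques of $G$. The variables $x_k$ may be discrete, real or vector-valued, and any known parameters are absorbed in $p_0$.

Let $\beta_k$ be the set of $\alpha$ for which $u_\alpha$ depends on $x_k$, and write $k\in\alpha$ when $\alpha\in\beta_k$. We assume $\cup_k\beta_k=\mathcal I$. The model is *pairwise* if $\mathcal I=V\cup E$ and $\beta_k$ consists of $k$ and its incident edges. The data are $n$ independent samples from $p(x|\theta^*)$, where $\theta^*$ is interior to the natural parameter space. The model stays fixed as $n\to\infty$.

**Notation.** Moments and gradients are evaluated at $\theta^*$. Vectors and matrices indexed by $\beta_k$ are padded with zeros when necessary. We write $e_\alpha$ for a coordinate vector and $Q_kf=f-\mathbb E[f\mid x_{V\setminus k}]$.

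### 2.2. Joint MPLE and max consensus

The local estimator $\hat\theta^k$ maximizes the sample average of $\ell^k=\log p(x_k|x_{\mathcal N(k)};\theta_{\beta_k})$, where $\mathcal N(k)$ is the neighborhood of $k$. Its score satisfies $a^T\nabla\ell^k=Q_k(a^Tu)$ for every vector $a$. We assume that the local information $H^k=\mathrm{var}(\nabla\ell^k)$ is invertible on $\beta_k\times\beta_k$, with inverse $V^k$. Then $\hat\theta^k$ has influence function $s^k=V^k\nabla\ell^k$ and asymptotic variance $V^k$.

The joint maximum pseudo-likelihood estimator (MPLE) of Besag (1975) maximizes the sample average of $\sum_k\ell^k$. Its asymptotic variance is

$$V^{\rm joint}=H^{-1}JH^{-1},\qquad H=\sum_kH^k,\qquad J=\mathrm{var}\Big(\sum_k\nabla\ell^k\Big).$$

Max consensus with optimal weights (Liu & Ihler, 2012, Proposition 4.4) takes each $\theta_\alpha$ from the incident node of smallest variance. Its variance is therefore $v^{\max}_\alpha=\min_{k\in\alpha}V^k_{\alpha\alpha}$. We compare the asymptotic mean square errors

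$$\mathrm{MSE}^{\rm joint}=\mathrm{tr}\,V^{\rm joint},\qquad \mathrm{MSE}^{\max}=\sum_\alpha v_\alpha^{\max}.$$

### 2.3. The Lovász number

A *representation* of $G$ is a family of unit vectors $\{z_k\}_{k\in V}$ in which distinct non-adjacent nodes receive orthogonal vectors. Let $\mathcal Y(G)$ be the set of vectors $y$ with $y_k=\langle h,z_k\rangle^2$ for some representation and some unit vector $h$. This set is compact, since dimension $p+1$ suffices. Define

$$\bar\vartheta(G)=\max_{y\in\mathcal Y(G)}\sum_ky_k,\qquad \mathrm{TH}(G)=\{w\ge0:\ w^Ty\le1\text{ for all }y\in\mathcal Y(G)\}.$$

The first is the Lovász number of the complement of $G$ (Lovász, 1979). It lies between the clique number $\omega$ and the chromatic number $\chi$ of $G$.

The second is the *theta body* (Grötschel et al., 1986), a convex subset of $[0,1]^V$ with a semidefinite description. It contains the indicator of every independent set. For perfect graphs, including bipartite graphs, it consists of the $w\ge0$ that sum to at most one on each clique.

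**Our work.** We compute the supremum of $\mathrm{MSE}^{\rm joint}/\mathrm{MSE}^{\max}$ on every connected graph (Theorem 4.1). The upper bound needs no assumption on interaction strength, degrees or mixing. We then show that weights from the theta body remove the loss, and that the variance they guarantee equals the worst Cramér–Rao bound compatible with the matrices $H^k$ (Theorem 4.3). Finally, we show that losses of size $\bar\vartheta/4$ occur in ordinary Gaussian and Ising models with all parameters unknown (Theorems 5.1 and 5.3).

## 3. Consensus without Cross-Covariances

Sensor $k$ can estimate $H^k$ by itself, whereas estimating the covariance between two local scores takes extra communication. The graph alone, however, restricts these covariances. Throughout, $0/0=0$ and $r/0=\infty$ for $r>0$.

**Lemma 3.1.** *For arbitrary vectors $a_k$, let $Y_k=a_k^T\nabla\ell^k$ and $\sigma_k^2=\mathrm{var}(Y_k)$. There is a $y\in\mathcal Y(G)$ such that, for all $w\in\mathrm{TH}(G)$,*

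$$\mathrm{var}\Big(\sum_kY_k\Big)\le\Big(\sum_k\sigma_k\sqrt{y_k}\Big)^2\le\sum_k\frac{\sigma_k^2}{w_k}. \tag{2}$$

*In particular, $J\preceq\bar\vartheta H$.*

*Proof.* If $j\ne k$ are non-adjacent, then $Y_j$ does not depend on $x_k$, while $\mathbb E[Y_k|x_{V\setminus k}]=0$. Hence the vectors $z_k=Y_k/\sigma_k$ represent $G$ in $L^2$. (If $\sigma_k=0$, give $z_k$ a new orthogonal direction.) If $\sum_kY_k\neq0$, let $h$ be its normalization. Then $\|\sum_kY_k\|=\sum_k\sigma_k\langle h,z_k\rangle$, which gives the first inequality. The second is Cauchy–Schwarz. For the last claim, take all $a_k$ equal and $w_k=1/\bar\vartheta$. □

### 3.1. Theta Consensus

Fix a target $c^T\theta$ with $c\neq0$. A *linear rule* is a family of vectors $b_k$, supported on $\beta_k$, with $\sum_kb_k=c$. It gives the consistent estimate $\sum_kb_k^T\hat\theta^k$, whose asymptotic variance is $\mathrm{var}(\sum_kb_k^Ts^k)$. Linear and max consensus are of this form.

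For $w\in\mathrm{TH}(G)$, Lemma 3.1 bounds this variance by $\sum_kb_k^TV^kb_k/w_k$. Let $\Phi_c(w)$ be the minimum of this bound over linear rules, and let $H_w=\sum_kw_kH^k$. Weighted least squares gives

$$\Phi_c(w)=\sup_a\,\big(2c^Ta-a^TH_wa\big). \tag{3}$$

This is finite exactly when $c=H_wa$ for some $a$, and the minimizing rule is then $b_k=w_kH^ka$. For positive $w$ we have $\Phi_c(w)=c^TH_w^{-1}c$, and the rule is asymptotically equivalent to maximizing the weighted pseudo-likelihood $\sum_kw_k\ell^k$.

We define **theta consensus** as this rule at a solution of the convex program

$$\Phi_c^*=\min_{w\in\mathrm{TH}(G)}\Phi_c(w). \tag{4}$$

In practice one replaces $H^k$ by its local estimate. Adding $\epsilon\sum_k1/w_k$ to the objective makes the solution unique and continuous in the $H^k$, so this substitution does not change the asymptotic variance. The resulting guarantee tends to $\Phi_c^*$ as $\epsilon\to0$.

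### 3.2. An Any-Time Version

Program (4) can be restricted to weights supported on a set of nodes. It then involves only those nodes and the graph that they induce.

Consider a pairwise model and an edge $\alpha=(ij)$, and take $c=e_\alpha$. On the set $\{i,j\}$, both $b_i$ and $b_j$ must be multiples of $e_\alpha$. Hence $\Phi_c(w)=(w_i/V^i_{\alpha\alpha}+w_j/V^j_{\alpha\alpha})^{-1}$, subject to $w_i+w_j\le1$, and the optimum is max consensus. Enlarging the set one hop at a time gives a sequence of estimators whose guarantees decrease monotonically from $v_\alpha^{\max}$ to $\Phi_c^*$.

## 4. Asymptotic Analysis

The cost of joint optimization is described by the graph parameter

$$\kappa(G)=\frac14\,\max_{i\in V}\ \max_{y\in\mathcal Y(G)}\Big(\sqrt{y_i}+\sqrt{\textstyle\sum_ky_k}\Big)^2. \tag{5}$$

**Theorem 4.1** (Price of Joint Optimization). *Every model on $G$ satisfies*

$$V^{\rm joint}_{\alpha\alpha}\le\kappa(G)\,v_\alpha^{\max}\qquad\text{for all }\alpha.$$

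*If $G$ is connected and $p\ge2$, then over pairwise models on $G$,*

$$\sup\frac{\mathrm{MSE}^{\rm joint}}{\mathrm{MSE}^{\max}}=\kappa(G),\qquad\inf\frac{\mathrm{MSE}^{\rm joint}}{\mathrm{MSE}^{\max}}=0.$$

*Both equalities remain true if $p_0$ is required to be a product.*

*Proof of the upper bound.* Let $a=H^{-1}e_\alpha$ and $\sigma_k^2=a^TH^ka$, so that $a_\alpha=a^THa=|\sigma|^2$. By Lemma 3.1, for some $y\in\mathcal Y(G)$,

$$V^{\rm joint}_{\alpha\alpha}=a^TJa\le(\sigma^T\sqrt y)^2.$$

For $i\in\alpha$, Cauchy–Schwarz gives $a_\alpha^2\le V^i_{\alpha\alpha}\sigma_i^2$. Therefore

$$\Big(\frac{V^{\rm joint}_{\alpha\alpha}}{V^i_{\alpha\alpha}}\Big)^{1/2}\le\frac{(\sigma^Te_i)(\sigma^T\sqrt y)}{|\sigma|^2}\le\frac{\sqrt{y_i}+|\sqrt y|}2. \tag{6}$$

The last step holds because the largest eigenvalue of $fg^T+gf^T$ is $f^Tg+|f||g|$. The extremal models are constructed in Appendix A.2. □

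The indicator of a clique belongs to $\mathcal Y(G)$: assign $h$ to the clique and new orthogonal directions to the other nodes. This gives the following bounds.

**Corollary 4.2.** *For every graph,*

$$\tfrac14\max\{\bar\vartheta,\,(1+\sqrt\omega)^2\}\le\kappa(G)\le\tfrac14\big(1+\sqrt{\bar\vartheta}\big)^2\le\tfrac14(1+\sqrt\chi)^2.$$

*In particular, $\kappa=(1+\sqrt\omega)^2/4$ on perfect graphs, and $\kappa=(3+2\sqrt2)/4\approx1.457$ on bipartite graphs with at least one edge.*

So the disadvantage of the joint MPLE on stars cannot keep growing with the degree. It stays below 46% for all potentials and any number of leaves. On planar networks the ratio is at most $9/4$. Preferential attachment graphs with a fixed number of edges per new node have bounded chromatic number, so the ratio is bounded there too.

On graphs with large $\bar\vartheta$, iterating can do real harm. In a pairwise model, linear consensus with weights $1/V^k_{\alpha\alpha}$ has variance at most $1.46\,v^{\max}_\alpha$, by the last inequality in (6) with $y=(1,1)$ and $\sigma_k^2=1/V^k_{\alpha\alpha}$. The ADMM algorithm of Liu & Ihler (2012) can start from this estimator and converges to the joint MPLE. Although all its iterates are consistent, running it to convergence can multiply the MSE by $\kappa(G)/1.46$.

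### 4.1. Optimality of the Weights

Theorem 4.1 shows that each of the two classical methods can be much worse than the other. We now compare them with theta consensus.

**Theorem 4.3** (Theta Consensus). *Fix $G$, the sets $\beta_k$ and the matrices $H^k$. Let $\mathcal M$ be the class of models on $G$ with these local information matrices.*

*(a) In every model of $\mathcal M$, theta consensus has asymptotic variance at most $\Phi_c^*$. Moreover, $\Phi^*_{e_\alpha}\le v_\alpha^{\max}$.*

*(b) The supremum over $\mathcal M$ of the Cramér–Rao bound $c^T\mathrm{var}(u)^{-1}c$ equals $\Phi_c^*$.*

*(c) In every model of $\mathcal M$, $\ c^TV^{\rm joint}c\le\frac14(1+\sqrt{\bar\vartheta})^2\,\Phi_c^*$.*

By (b), even centralized maximum likelihood has no better guarantee in terms of $G$ and the $H^k$.

Part (c) also covers the coding estimators of Besag (1974). These use the conditional likelihoods of one independent set, and have variance $\Phi_c(w)$ with $w$ its indicator. On a bipartite lattice, the variance of the joint MPLE is thus at most $1.46$ times that of any coding estimator.

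The weights in (4) depend on the target. In general this dependence cannot be avoided.

**Proposition 4.4.** *There is a model on the complete graph, with $p$ parameters shared by all nodes, in which the maximizer of $\sum_kw_k\ell^k$ has MSE greater than $\frac p4\mathrm{MSE}^{\max}$ for every nonzero $w\ge0$.*

### 4.2. Illustration with One Parameter

Suppose that $p$ mutually adjacent sensors estimate one scalar, and that their errors are almost perfectly correlated. The first has standard deviation $1$ and the others have standard deviation $1+\sqrt p$. Max consensus keeps the first.

The joint MPLE weights the sensors by inverse variance, as if they were independent. The poor sensors then receive total weight $(\sqrt p-1)/(2\sqrt p)$, which is about one half. Their errors do not average out, so the standard deviation becomes $(1+\sqrt p)/2$. On a general graph, $\bar\vartheta$ takes the place of $p$. It measures how closely the local errors can align, given that non-adjacent errors must be orthogonal.

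## 5. Gaussian and Ising Models

The extremal models of Theorem 4.1 have vector-valued variables. We next show that the two most common scalar families attain the leading term $\bar\vartheta/4$.

### 5.1. Gaussian Models

Let $x\sim\mathcal N(0,K^{-1})$, where the entries of $K$ on $V\cup E$ are all unknown and the others are zero.

**Theorem 5.1.** *Let $i\ne j$ be non-adjacent nodes of $G$ whose common neighbors induce a nonempty graph $G_0$. There is a Gaussian model on $G$ with*

$$\frac{\mathrm{MSE}^{\rm joint}}{\mathrm{MSE}^{\max}}>\frac{1+\bar\vartheta(G_0)}4,$$

*in which the same inequality holds for the variances of the two estimators of $K_{ii}$.*

If $G$ consists only of $G_0$ and these two nodes, then $\bar\vartheta(G)\le1+\bar\vartheta(G_0)$, because $y_i+y_j\le1$. On all such graphs, the Gaussian worst case therefore lies between $\bar\vartheta/4$ and $(1+\sqrt{\bar\vartheta})^2/4$.

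**One missing edge.** On the complete graph, the joint MPLE is the inverse sample covariance matrix. It estimates $K_{ii}$ with variance $2K_{ii}^2$, as node $i$ does on any graph. Telling the joint MPLE, correctly, that a single edge is absent can thus multiply the variance of one of its entries by more than $(p-1)/4$.

**Small cliques.** Alon (1994) constructed triangle-free graphs on $p$ nodes with $\bar\vartheta$ of order $p^{1/3}$. Taking these as $G_0$ gives a loss of order $p^{1/3}$ on graphs with clique number three.

**Almost all graphs.** A uniformly random graph has $\bar\vartheta=\Theta(\sqrt p)$ with high probability (Juhász, 1982). The common neighbors of node 1 and its first non-neighbor induce a uniformly random graph on about $p/4$ nodes. Hence the Gaussian worst case is $\Theta(\sqrt p)$ on almost all graphs, although $\omega=\Theta(\log p)$ and $\chi=\Theta(p/\log p)$.

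Large losses require some negative partial correlations, as the next result shows.

**Proposition 5.2.** *Let $\lambda$ be the largest eigenvalue of $K$ after scaling it to unit diagonal. Then $V^{\rm joint}_{\alpha\alpha}\le\frac14(1+\sqrt{2\lambda})^2v^{\max}_\alpha$. If all partial correlations are nonnegative, the factor is at most $9/4$ on every graph.*

### 5.2. Ising Models

Let $p(x)\propto\exp(\sum_k\theta_kx_k+\sum_{j<k}\theta_{jk}x_jx_k)$ on $\{0,1\}^p$, with all parameters unknown. The local estimators are the usual node-wise logistic regressions.

**Theorem 5.3.** *For every $p\ge5$, over these models,*

$$\frac p4<\sup\frac{\mathrm{MSE}^{\rm joint}}{\mathrm{MSE}^{\max}}\le\frac{(1+\sqrt p)^2}4.$$

*The same bounds hold for the variance ratio of a single coupling $\theta_{jk}$, which is unchanged if the spins are coded as $\pm1$.*

The construction uses one rare configuration that almost every node finds surprising. The pseudo-likelihood counts each occurrence of it about $p$ times, and counts other, equally informative observations only once.

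## 6. Related Work

The closest work is Liu & Ihler (2012). They proved that the joint MPLE is optimal among matrix consensus rules when the local estimators are uncorrelated. They also determined when max consensus wins for two estimators of one scalar. The constant $1.457\ldots$ can be obtained for that case by maximizing their formulas.

Besag (1977) computed efficiencies of pseudo-likelihood and coding for particular Gaussian lattice fields. Bradley & Guestrin (2012) gave separate sample complexity bounds for joint and disjoint optimization. In experiments, the joint method has been found better than separate regressions (Lee & Hastie, 2015) or similar to them (Ekeberg et al., 2014). Xu et al. (2016) gave examples in which extra components make a composite likelihood less efficient. We know of no earlier sharp bound on this loss in terms of the Markov graph.

Other work compares pseudo-likelihood with maximum likelihood (Liang & Jordan, 2008; Koehler et al., 2023), or improves the local estimators by using marginal likelihoods on neighborhoods (Massam & Wang, 2013; Meng et al., 2014; Mizrahi et al., 2014). Optimal composite likelihood weights (Lindsay, 1988; Huang & Ferrari, 2017) use the cross-covariances that we avoid.

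On a complete graph, theta consensus is covariance intersection (Julier & Uhlmann, 1997) for a scalar target. Optimality under unknown correlations was studied by Reinhardt et al. (2015) and Cocci & Plagborg-Møller (2021). Forsling et al. (2022) and Funk et al. (2023) treat partially known covariances by robust optimization. Theorem 4.3 identifies the solution for the zero pattern of a Markov graph, and shows that it is a Cramér–Rao bound.

Both ingredients of Lemma 3.1 are classical. The orthogonality underlies Besag's coding method, and the geometric inequality is due to Lovász. De Gois et al. (2023) make a similar use of the Lovász number for quantum observables. The last step of (6) is the real case of Buzano's inequality.

## 7. Conclusion

The worst-case cost of joint pseudo-likelihood relative to max consensus is exactly $\kappa(G)$, which is asymptotic to $\bar\vartheta/4$ when $\bar\vartheta$ is large. It is small on trees, grids and planar networks, and can grow linearly with the size of a dense network. Target-specific weights from the theta body remove it using only local information matrices.

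These results concern asymptotic variances, and the extremal examples are ill-conditioned. They do not describe typical parameters or small samples. For scalar Gaussian and Ising models we have found the leading term on the families of Section 5, but not the exact value on every graph. We also do not know whether ferromagnetic Ising models obey a graph-free bound like Proposition 5.2.

## A. Proofs

### A.1. Two Lemmas

The first lemma shows that orthogonality across non-edges is the only restriction on the covariance of the local scores.

**Lemma A.1.** *Let $\Gamma\succ0$ have blocks $\Gamma_{jk}$ indexed by $\beta_j\times\beta_k$, with $\Gamma_{jk}=0$ for distinct non-adjacent $j,k$. Some model on $G$ has $\mathrm{cov}(\nabla\ell^j,\nabla\ell^k)=\Gamma_{jk}$ for all $j,k$. In the pairwise case, models with product $p_0$ approximate $\Gamma$ arbitrarily well.*

*Proof.* Take $x_k\in\mathbb R^{\beta_k}$ and

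$$p(x|\theta)\propto\exp\Big(-\tfrac12x^T\Gamma x+\sum_kx_k^T\Gamma_{kk}\theta_{\beta_k}\Big). \tag{7}$$

Then $\nabla\ell^k=(\Gamma x)_k-\Gamma_{kk}\theta_{\beta_k}$, and $\mathrm{var}(\Gamma x)=\Gamma$.

For the last claim, subtract $\eta\,x_j^T\Gamma_{jk}x_k$ from each edge statistic $u_{jk}$. Set $\theta^*_{jk}=1/\eta$ and $\theta_k^*=0$, and take

$$p_0=\prod_k\exp\big(-\tfrac12x_k^T\Gamma_{kk}x_k-x_k^T\Gamma_{kk}\theta^*_{\beta_k}\big).$$

The true distribution is $\mathcal N(0,\Gamma^{-1})$ for every $\eta>0$. As $\eta\to0$, the scores $Q_ku$ converge in $L^2$ to those of (7) at $\theta=0$. □

The second lemma lets us treat directions of very large information as known. We identify symmetric matrices with bilinear forms.

**Lemma A.2.** *Let $H_t\succ0$ and $0\preceq J_t\preceq CH_t$ be forms on a fixed finite-dimensional space $\mathcal A\oplus\mathcal B$, with $C$ constant. Suppose that, as $t\to\infty$:*

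*(i) on $\mathcal A$, $H_t\to H_\infty\succ0$ and $J_t\to J_\infty$;*

*(ii) for each $a\in\mathcal A$, $\ (|b|+|H_t(a,b)|)/\sqrt{H_t(b,b)}\to0$ uniformly over nonzero $b\in\mathcal B$.*

*Then $c^TH_t^{-1}J_tH_t^{-1}c\to J_\infty(a_c,a_c)$, where $a_c$ maximizes $2c^Ta-H_\infty(a,a)$ over $\mathcal A$. If $\mathcal A$ is spanned by $a$, then $H_t^{-1}J_tH_t^{-1}\to aa^TJ_\infty(a,a)/H_\infty(a,a)^2$.*

*Proof.* Let $\|\cdot\|_t$ be the norm defined by $H_t$. By (i) and (ii), for large $t$,

$$\|a+b\|_t^2\ge\tfrac12\big(\|a\|_t^2+\|b\|_t^2\big)\qquad\text{for all }a\in\mathcal A,\ b\in\mathcal B.$$

The linear functional $c-H_ta_c$ has norm $o(1)$ with respect to $\|\cdot\|_t$ on $\mathcal A$ by (i), and on $\mathcal B$ by (ii). By the display, it has norm $o(1)$ on the whole space. Equivalently, $\|H_t^{-1}c-a_c\|_t\to0$. Since $J_t\preceq CH_t$, this difference also tends to zero in the seminorm of $J_t$. □

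In all our applications, Lemma 3.1 supplies the constant $C$.

### A.2. The Extremal Models of Theorem 4.1

Let $i$ and $y$ attain (5). Choose the signs of the corresponding $z_k$ so that $\langle h,z_k\rangle=\sqrt{y_k}$, and let $R$ be their Gram matrix. For the unit vector $\sigma$ proportional to $e_i+\sqrt y/|\sqrt y|$, the last inequality in (6) is an equality. Hence

$$\sigma_i^2\,\sigma^TR\sigma\ge\sigma_i^2(\sigma^T\sqrt y)^2=\kappa(G).$$

Mix $R$ with a little of the identity, and perturb the unit vector $\sigma$. We may then assume that $R\succ0$, all $\sigma_k>0$, and $\sigma_i^2\sigma^TR\sigma>\kappa(G)-\epsilon$.

Take $a\in\mathbb R^{V\cup E}$ with no zero entry. Let $a^k$ be its restriction to $\beta_k$, and let $P^k$ project onto the orthogonal complement of $a^k$ in $\mathbb R^{\beta_k}$. Let $\xi\sim\mathcal N(0,R)$ and $\zeta^k\sim\mathcal N(0,P^k)$ be independent. The vectors

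$$\sigma_k\xi_k\,a^k/|a^k|^2+\sqrt t\,\zeta^k,\qquad k\in V,$$

have a positive definite joint covariance that vanishes across non-edges. By Lemma A.1, it is the score covariance of a pairwise model. In that model,

$$V^k=\frac{a^k(a^k)^T}{\sigma_k^2}+\frac{P^k}t,\qquad H=H_0+tP,\qquad a^THa=1,\qquad a^TJa=\sigma^TR\sigma,$$

where $P=\sum_kP^k$ and $H_0\succeq0$ does not depend on $t$.

A vector in $\ker P$ is a multiple of $a^k$ on each $\beta_k$. Adjacent nodes share a coordinate at which $a$ is nonzero, so their multiples agree. Since $G$ is connected, $\ker P$ is spanned by $a$. Lemma A.2 therefore applies with $\mathcal B=a^\perp$, and gives

$$\lim_{t\to\infty}\frac{\mathrm{MSE}^{\rm joint}}{\mathrm{MSE}^{\max}}=\frac{|a|^2\,\sigma^TR\sigma}{\sum_\alpha a_\alpha^2\min_{k\in\alpha}\sigma_k^{-2}}.$$

As $a\to e_\alpha$, this tends to $\sigma^TR\sigma\max_{k\in\alpha}\sigma_k^2$. For $\alpha\in\beta_i$ the limit exceeds $\kappa(G)-\epsilon$, which identifies the supremum.

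For the infimum, use the same construction with $R=I$ and with $\sigma$ close to $e_j$ for a node $j\notin\alpha$. Finally, the ratio is continuous in the score covariance, so Lemma A.1 extends both conclusions to product $p_0$. □

### A.3. Proof of Theorem 4.3

**(a)** The first claim is Lemma 3.1. For the second, put weight one on the best node incident to $\alpha$, and zero elsewhere.

**(b)** The influence function $\psi=\sum_kb_k^Ts^k$ of a linear rule satisfies $\mathrm{cov}(u,\psi)=\sum_kH^kV^kb_k=c$. Thus $c^T\mathrm{var}(u)^{-1}c\le\mathrm{var}(\psi)$, and by (a) the supremum is at most $\Phi^*_c$.

For the converse, we first show that for every nonzero $\sigma\ge0$,

$$M:=\max_{y\in\mathcal Y(G)}\sum_k\sigma_k\sqrt{y_k}\quad\text{satisfies}\quad M^2=\sum_k\frac{\sigma_k^2}{w_k}\ \text{ for some }w\in\mathrm{TH}(G). \tag{8}$$

The set $\mathcal Y(G)$ is convex. Indeed, let $y$ and $y'$ arise from $(h,z)$ and $(h',z')$, with all $\langle h,z_k\rangle$ and $\langle h',z'_k\rangle$ nonnegative. Then $\lambda y+(1-\lambda)y'$ arises from the vector $(\sqrt\lambda\,h,\sqrt{1-\lambda}\,h')$ and the normalizations of $(\sqrt{\lambda y_k}\,z_k,\sqrt{(1-\lambda)y_k'}\,z_k')$. A zero vector here is replaced by a new orthogonal direction.

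The set also contains every $e_k$. Since the square root has infinite slope at zero, a maximizer $y^*$ in (8) has $y_k^*>0$ whenever $\sigma_k>0$. First-order optimality gives $\sum_k\sigma_ky_k/\sqrt{y_k^*}\le M$ for all $y\in\mathcal Y(G)$. So $w_k=\sigma_k/(M\sqrt{y_k^*})$ proves (8).

Let $\mathcal S$ be the compact convex set of positive semidefinite block matrices with diagonal blocks $V^k$ and zero blocks at non-edges. Given a linear rule $b$, put $\sigma_k^2=b_k^TV^kb_k$ and $r_k=V^kb_k/\sigma_k$. Cauchy–Schwarz gives $r_kr_k^T\preceq V^k$. Let $R$ be the Gram matrix of a representation attaining $M$, with $\langle h,z_k\rangle\ge0$. Then

$$S=(R_{jk}\,r_jr_k^T)_{j,k}+\mathrm{diag}(V^k-r_kr_k^T)$$

belongs to $\mathcal S$. By (8), it satisfies $b^TSb=\sigma^TR\sigma\ge M^2\ge\Phi_c^*$.

The function $b^TSb$ is convex in $b$ and linear in $S$, and $\mathcal S$ is compact. The minimax theorem (Sion, 1958) therefore gives a single $S\in\mathcal S$ with $b^TSb\ge\Phi_c^*$ for all linear rules $b$.

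Let $D=\mathrm{diag}(H^k)$ and $S_\eta=(1-\eta)S+\eta D^{-1}$ for $0<\eta<1$. Model (7) with $\Gamma=DS_\eta D$ belongs to $\mathcal M$. In this model, $D^{-1}\Gamma x$ is an invertible transform of $x$ with distribution $\mathcal N((\theta_{\beta_k})_k,S_\eta)$. The Cramér–Rao bound is then the generalized least squares variance $\min_bb^TS_\eta b$, which is at least $(1-\eta)\Phi_c^*$. Let $\eta\to0$.

**(c)** Scale $c$ so that $a=H^{-1}c$ has $c^Ta=1$. Put $\sigma_k^2=a^TH^ka$, so that $|\sigma|=1$. Let $w$ solve (4), and set $\rho=\sum_kw_k\sigma_k^2$. Optimizing (3) over multiples of $a$ gives $\Phi_c^*\ge1/\rho$.

For $t>0$ and $w_k\in[0,1]$, convexity gives $(1+tw_k)^{-1}\le1-tw_k/(1+t)$. By Lemma 3.1 and Cauchy–Schwarz,

$$c^TV^{\rm joint}c\le\sum_ky_k(1+tw_k)\sum_k\frac{\sigma_k^2}{1+tw_k}\le(\bar\vartheta+t)\Big(1-\frac{t\rho}{1+t}\Big)\le\frac{(\bar\vartheta+t)(1+t)}{4t\rho}.$$

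The last step uses $1-r\le1/(4r)$ for $r>0$. Taking $t=\sqrt{\bar\vartheta}$ completes the proof. □

### A.4. Proof of Proposition 4.4

Using Lemma A.1, let the score of node $k$ for parameter $\alpha\in\{1,\dots,p\}$ have variance $p$ if $k=\alpha$, and variance $1$ otherwise. Let scores of distinct nodes for the same parameter have correlation $1-\eta$, and let scores for different parameters be uncorrelated. Then $\mathrm{MSE}^{\max}=1$.

Normalize $\sum_kw_k=1$. The weighted estimator of $\theta_\alpha$ has variance at least $(1-\eta)/(1+(p-1)w_\alpha)^2$. By Jensen's inequality, these variances sum to at least $(1-\eta)p/(2-1/p)^2$. This exceeds $p/4$ for small $\eta$. □

### A.5. Proofs for Gaussian Models

We identify parameter directions with symmetric matrices $A$ supported on $V\cup E$. The score of node $k$ in direction $A$ is $-\frac12Q_k(x^TAx)$. In terms of the residual $\varepsilon_k=(Kx)_k/K_{kk}$,

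$$Q_k(x^TAx)=2\varepsilon_k(Ax)_k-A_{kk}\big(\varepsilon_k^2+1/K_{kk}\big). \tag{9}$$

For a unit vector $z$ and a symmetric matrix $S$, put $\mathcal Q_zS=S-(I-zz^T)S(I-zz^T)$. The map $\mathcal Q_z$ is an orthogonal projection for the Frobenius inner product, and

$$|Sz|^2\le\|\mathcal Q_zS\|^2=2|Sz|^2-(z^TSz)^2\le2|Sz|^2. \tag{10}$$

**Proof of Theorem 5.1.**

*Step 1: reductions.* Dividing $x_i$ by $\lambda$ multiplies the variances for $K_{ii}$ by $\lambda^4$, and all other variances by at most $\lambda^2$. It therefore suffices to prove the inequality for $K_{ii}$. This parameter is the inverse residual variance in the regression at node $i$, so max consensus estimates it with variance $2K_{ii}^2$.

We may also assume that $G$ consists only of $G_0$, $i$ and $j$. Make any other variables independent standard normals. The scores of the parameters involving them are then uncorrelated with the remaining scores, so $H$ and $J$ are block diagonal.

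*Step 2: the model.* Let $m=1+\bar\vartheta(G_0)$. Take a representation $\{z_k\}$ of $G_0$ and a vector $h$ attaining $\bar\vartheta(G_0)$. Then $h$ is a top eigenvector of $F=\sum_{k\in G_0}z_kz_k^T$, with eigenvalue $m-1$. We may assume that the $z_k$ span their ambient space $\mathbb R^d$.

Add a unit vector $e$ orthogonal to $\mathbb R^d$. Put $\gamma=\sqrt{2m}$, choose $\nu\in(0,1)$ with $1/\nu-\nu=\gamma$, and set

$$z_i=\frac{e+\nu h}{\sqrt{1+\nu^2}},\qquad z_j=\frac{h-\nu e}{\sqrt{1+\nu^2}}.$$

Together these vectors represent $G$ and span $\mathbb R^{d+1}$. Let $U$ have them as rows, and take $K=UU^T+\eta I$ with $\eta\to0$.

*Step 3: the limit.* Let $\Pi$ project onto $\ker U^T$. Let $\mathcal A$ be the space of directions with $A\Pi=0$, and let $\mathcal B$ be any complement. The elements of $\mathcal A$ are the matrices $USU^T$ with $z_k^TSz_l=0$ on all non-edges $(kl)$.

The Gaussian vectors $\xi=U^Tx$ and $\zeta=\sqrt\eta\,\Pi x$ are independent, with $\mathrm{var}(\xi)\to I$ and $\mathrm{var}(\zeta)=\Pi$. Also $\varepsilon_k-z_k^T\xi\to0$ and $\sqrt\eta\,x-\zeta\to0$ in every $L^q$. By (9), for $A=USU^T\in\mathcal A$ and $B\in\mathcal B$, up to errors that vanish in $L^2$,

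$$Q_k(x^TAx)=\xi^T(\mathcal Q_{z_k}S)\xi-\mathrm{tr}(\mathcal Q_{z_k}S),\qquad\sqrt\eta\,Q_k(x^TBx)=2(z_k^T\xi)(B\zeta)_k. \tag{11}$$

It follows that $\eta H(B,B)\to\|B\Pi\|^2$, which is positive definite on $\mathcal B$, and that $\sqrt\eta\,H(A,B)\to0$. Thus Lemma A.2 applies. Writing $L=\sum_{k\in V}\mathcal Q_{z_k}$ and using $\mathrm{var}(\xi^TS\xi)\to2\|S\|^2$, we obtain

$$H_\infty(S,S)=\tfrac12\langle S,LS\rangle,\qquad J_\infty(S,S)=\tfrac12\|LS\|^2.$$

Here $H_\infty\succ0$ by (10), because the $z_k$ span. Let $S^\circ$ maximize $2z_i^TSz_i-\langle S,LS\rangle$ over $\mathcal A$. The maximizer in Lemma A.2 is $2S^\circ$, and $2K_{ii}^2\to2$. The variance ratio for $K_{ii}$ therefore tends to $\|LS^\circ\|^2$.

*Step 4: the maximizer.* Write $S=\begin{pmatrix}s&q^T\\q&T\end{pmatrix}$ with respect to $\mathbb Re\oplus\mathbb R^d$, and put $q_h=h^Tq$ and $T_h=h^TTh$. The non-edges of $G_0$ restrict only $T$, to a subspace $\mathcal T$ that contains $I$. The non-edge $(ij)$ imposes

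$$s=\gamma q_h+T_h, \tag{12}$$

and under this constraint $z_i^TSz_i=s+\nu q_h$.

Since $z_i^TSz_j=0$ and $z_i,z_j$ span the same plane as $e,h$, the matrix $(\mathcal Q_{z_i}+\mathcal Q_{z_j})S$ has blocks $(s,q,\mathcal Q_hT)$. For $k\in G_0$, the matrix $\mathcal Q_{z_k}S$ has blocks $(0,z_kz_k^Tq,\mathcal Q_{z_k}T)$. Hence $LS$ has blocks

$$\big(s,\ (I+F)q,\ L'T\big),\qquad L'=\mathcal Q_h+\sum_{k\in G_0}\mathcal Q_{z_k}.$$

By (10), $\langle T,L'T\rangle\ge|Th|^2+\mathrm{tr}(TFT)\ge mT_h^2$. So the minimum of $\langle T,L'T\rangle$ over $\mathcal T$, given $T_h$, is $T_h^2/\tau$ for some $0<\tau\le1/m$. The optimal $q$ is parallel to the eigenvector $h$. It remains to maximize

$$2s+2\nu q_h-s^2-2mq_h^2-T_h^2/\tau$$

subject to (12). With a Lagrange multiplier $\mu$, the solution is

$$s=1-\mu,\qquad 2mq_h=\nu+\mu\gamma,\qquad T_h=\mu\tau,\qquad\mu=\frac{1-\nu/\gamma}{2+\tau}.$$

Thus $s>1/2$ and $2mq_h\ge\gamma/(2+\tau)$. We conclude that

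$$\|LS^\circ\|^2\ge s^2+2m^2q_h^2>\frac14+\frac m{(2+1/m)^2}\ge\frac m4.\qquad\square$$

**Proof of Proposition 5.2.** Rescale the variables so that $K$ has unit diagonal. Write $K=UU^T$, where $U$ is square with rows $z_k$. Then $\xi=U^Tx$ is standard normal, every direction has the form $USU^T$, and the first identity in (11) is exact.

Identify centered quadratic forms in $\xi$ with symmetric matrices, which preserves inner products up to a constant. The scores of node $k$ then lie in the range of $\mathcal Q_{z_k}$. By (10), $\sum_k\|\mathcal Q_{z_k}S\|^2\le2\lambda\|S\|^2$ for all $S$. Hence the vector $y$ constructed in Lemma 3.1 has $\sum_ky_k\le2\lambda$, and (6) gives the bound.

If the partial correlations are nonnegative, then $I-K$ is a nonnegative matrix whose largest eigenvalue is below one. Perron–Frobenius gives $\lambda<2$. □

### A.6. Proof of Theorem 5.3

The upper bound is Theorem 4.1. For the lower bound, let $m=p-3$ and label the spins $x_0,\dots,x_{m+2}$. Put

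$$N=x_1+\dots+x_m,\qquad M=x_{m+1}+x_{m+2},\qquad\mathcal E=(N-1)(5N-4)+M(7-4N).$$

The function $\mathcal E$ increases in $N$ for $N\ge2$, and its first values are:

| | $N=0$ | $N=1$ | $N=2$ | $N=3$ |
|---|---|---|---|---|
| $M=0$ | 4 | 0 | 6 | 22 |
| $M=1$ | 11 | 3 | 5 | 17 |
| $M=2$ | 18 | 6 | 4 | 12 |

Fix $\Delta>\max\mathcal E$, and define $\rho$ by $e^\rho\binom m2=m+1$. Consider the Ising models

$$p_t(x)\propto\exp\big(-t\mathcal E-t\Delta x_0+\rho\,x_{m+1}x_{m+2}\big),\qquad t\to\infty.$$

Let $x^\circ=(1,0,\dots,0)$ and $\delta=p_t(x^\circ)$. The set $B=\{x_0=1,\ N=M=2\}$ has probability $(m+1)\delta$. Call a state *heavy* if $p_t(x)/\delta\to\infty$, and *light* if $p_t(x)/\delta\to0$. By the table, the heavy states are those with $x_0=0$ and those with $x_0=1$, $N=1$, $M\le1$. Every other state outside $B\cup\{x^\circ\}$ is light.

If $x$ and $x'$ differ only in spin $k$, then for any function $g$,

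$$Q_kg(x)=\frac{p_t(x')}{p_t(x)+p_t(x')}\big(g(x)-g(x')\big).$$

This pair contributes $\frac{p_t(x)p_t(x')}{p_t(x)+p_t(x')}(g(x)-g(x'))^2$ to $\mathbb E(Q_kg)^2$. The coefficient is $o(\delta)$ if either state is light. Its ratio to $\delta$ tends to infinity if both states are heavy.

*The poorly determined direction.* Identify parameter vectors with multilinear polynomials of degree at most two and no constant term. Let $f=x_0(1-N)$, with coefficient vector $a$. This function vanishes on heavy states, equals $1$ at $x^\circ$, and equals $-1$ on $B$.

The neighbors of $x^\circ$ that are not light are heavy, and are reached by flipping one of $x_0,\dots,x_m$. The only such neighbor of a state in $B$ is reached by flipping $x_0$. Hence, up to errors of $L^2$ norm $o(\sqrt\delta)$,

$$Q_0f=\mathbf 1_{x^\circ}-\mathbf 1_B,\qquad Q_kf=\mathbf 1_{x^\circ}\ \ (1\le k\le m),\qquad Q_{m+1}f=Q_{m+2}f=0. \tag{13}$$

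Therefore

$$\frac{H^0(f,f)}\delta\to m+2,\qquad\frac{H(f,f)}\delta\to2(m+1),\qquad\frac{J(f,f)}\delta\to(m+1)(m+2).$$

*The other directions.* Suppose that $g$ takes equal values on every pair of neighboring heavy states. Then $g$ vanishes when $x_0=0$, so $g=x_0g'$ with $g'$ affine. Moreover, $g'$ vanishes on the states with $N=1$ and $M\le1$. These affinely span the hyperplane $N=1$, so $g$ is a multiple of $f$.

On any fixed complement of $f$, it follows that $H(g,g)/(\delta|g|^2)\to\infty$ uniformly, where $|g|$ is the norm of the coefficient vector. By (13),

$$|H(f,g)|=O(\delta|g|)+o(\sqrt\delta)\sqrt{H(g,g)}.$$

So Lemma A.2 applies to $H/\delta$ and $J/\delta$. The same argument applies to node $0$ alone. Its parameters are the polynomials $x_0g'$, only flips of $x_0$ were used to constrain $g'$, and both of its forms equal $H^0/\delta$. We obtain

$$\delta V^{\rm joint}\to\frac{m+2}{4(m+1)}\,aa^T,\qquad\delta V^0\to\frac1{m+2}\,aa^T.$$

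Finally, let $\alpha\notin\beta_0$ and $k\in\alpha$. The coefficient $g_\alpha$ is a linear function of the increments of $g$ in spin $k$ on $\{x_0=0\}$, where all states are heavy. Hence

$$\delta V^k_{\alpha\alpha}=\max_g\frac{\delta g_\alpha^2}{H^k(g,g)}\to0,$$

with the maximum over nonzero $g$ supported on $\beta_k$. It follows that $\limsup\delta\,\mathrm{MSE}^{\max}\le|a|^2/(m+2)$, and so

$$\liminf_{t\to\infty}\frac{\mathrm{MSE}^{\rm joint}}{\mathrm{MSE}^{\max}}\ge\frac{(m+2)^2}{4(m+1)}=\frac{(p-1)^2}{4(p-2)}>\frac p4.$$

The same bound holds for the coupling $\theta_{01}$, since $a_{01}\ne0$. □
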